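# A SHORT CONVERGENCE PROOF FOR TRUNCATED HALF-QUADRATIC AND NEWTON ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labat and Idier (2007) showed that truncated half-quadratic and Newton algorithms with a closed-form stepsize drive the gradient to zero, whatever the positive number of inner preconditioned conjugate gradient (PCG) iterations. Their theorem concerns differentiable, lower bounded criteria with quadratic majorants near the initial level set. It assumes a relaxation factor in $(0,2)$ and matrices whose spectra stay in a compact subset of $(0,\infty)$. We give a short, self-contained proof of this theorem, with a better decrease constant, and we deduce its applications to penalized least squares. The proof uses no conjugacy, Krylov subspace optimality or finite termination, and no bound on the length of the search direction. It only requires that each inner iteration improve the quadratic model, which follows from a one-step induction.

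**Key words.** Half-quadratic algorithms, truncated-Newton methods, conjugate gradient, quadratic majorant, Cauchy decrease, global convergence.

**AMS subject classifications.** 65K05, 65F10, 90C06, 68U10

## 1. Introduction.

Edge-preserving restoration of a signal or an image from data $y$ often amounts to minimizing a penalized least squares (PLS) criterion

$$
\mathcal J(x)=\|Hx-y\|^2+\lambda\sum_{c=1}^C\phi([Vx]_c),\qquad x\in\mathbb R^N, \tag{1.1}
$$

where $H$ and $V$ are matrices and $\lambda>0$. Three classical methods do so by solving a sequence of linear systems with matrices of the form

$$
G_w(x)=2H^{\rm t}H+\lambda V^{\rm t}\,\mathrm{Diag}\{w([Vx]_c)\}\,V. \tag{1.2}
$$

The weights $w(t)=\phi'(t)/t$ and $w(t)=1/a$ give the half-quadratic (HQ) methods of Geman and Reynolds (GR) [5] and of Geman and Yang (GY) [6], respectively. The weight $w=\phi''$ gives Newton's method.

When $N$ is large, these systems are solved only approximately. Labat and Idier [11] study the following scheme, where $A_k$, $B_k$, $M_k$ are symmetric positive definite (SPD) matrices. The direction $d_k$ results from $I_k\ge1$ PCG iterations on $A_ku=-\nabla\mathcal J(x_k)$, started from zero and preconditioned by $M_k$. Then

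$$
x_{k+1}=x_k+\alpha_kd_k,\qquad
\alpha_k=-\theta\,\frac{d_k^{\rm t}\nabla\mathcal J(x_k)}{d_k^{\rm t}B_kd_k},\qquad \theta\in(0,2). \tag{1.3}
$$

By convention, $x_{k+1}=x_k$ if $\nabla\mathcal J(x_k)=0$. Arithmetic is exact throughout.

Their main result [11, Theorem 3.10] is that $\nabla\mathcal J(x_k)\to0$ for every sequence $\{I_k\}$. It holds for any differentiable, lower bounded criterion, provided that $B_k$ defines a quadratic majorant near the initial level set and that the three matrix sequences have uniformly bounded spectra. The proof goes through eight lemmas. It relies on the mutual orthogonality of the PCG residuals, on the growth of the norms of the PCG iterates, on finite termination, and on a descent lemma from [12].

Related analyses also rest on global properties of PCG. Dembo and Steihaug [4] use conjugacy to bound the slope and the length of truncated directions. The majorize-minimize subspace methods of [2, 3] take such bounds as a hypothesis. The shortest comparable argument that we know is presented by Golikov and Kaporin [7, Section 5], following earlier work of Kaporin, for an Armijo stepsize. It derives the identity

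$$
b^{\rm t}d=d^{\rm t}Ad\qquad(b=-\nabla\mathcal J(x_k),\ d=d_k,\ A=A_k) \tag{1.4}
$$

from the optimality of PCG over Krylov subspaces, and it bounds $d^{\rm t}Ad$ from below by the Chebyshev estimate. Identity (1.4) is also the pivot of [11]. The convergence of the iterates of inexact HQ methods under a Kurdyka–Łojasiewicz condition is a separate question, addressed in [15].

Our observation is that (1.4) is unnecessary. The decrease guaranteed by (1.3) is, up to a bounded factor, the left-hand side of

$$
\frac{(b^{\rm t}d)^2}{d^{\rm t}Ad}\ \ge\ 2b^{\rm t}d-d^{\rm t}Ad. \tag{1.5}
$$

This inequality holds for *every* $d\neq0$, since the two sides differ by $(b^{\rm t}d-d^{\rm t}Ad)^2/d^{\rm t}Ad$. Its right-hand side is the quadratic model that the inner iterations increase. Hence only the first inner iteration has to be estimated.

The other ingredients are classical. Comparison with the first inner step is the Cauchy decrease argument of trust-region theory [13, 16]; see [14] for a recent use. The increments of the model go back to Hestenes and Stiefel [8]. That such one-step estimates survive the loss of global orthogonality is known from the study of variable preconditioning [9].

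Section 2 proves the single estimate on PCG that we need. Section 3 proves the main theorem and applies it to (1.1). Section 4 contains some comments. No proof relies on a cited result.

## 2. An estimate for linear preconditioned conjugate gradient.

For an SPD matrix $Q$, let $\|v\|_Q^2=v^{\rm t}Qv$, and let $\nu_1(Q)$ and $\nu_2(Q)$ be its least and greatest eigenvalues.

Let $A$ and $M$ be SPD, and let $b\ne0$. Starting from $u_0=0$, $r_0=b$ and $p_0=M^{-1}b$, and writing $\rho_i=r_i^{\rm t}M^{-1}r_i$, the PCG algorithm computes

$$
\gamma_i=\frac{\rho_i}{\|p_i\|_A^2},\qquad
u_{i+1}=u_i+\gamma_ip_i,\qquad
r_{i+1}=r_i-\gamma_iAp_i, \tag{2.1}
$$

$$
p_{i+1}=M^{-1}r_{i+1}+\beta_ip_i,\qquad \beta_i=\rho_{i+1}/\rho_i. \tag{2.2}
$$

If $r_i=0$, it stops, and we set $u_j=u_i$ for $j>i$. By (2.1), $r_i=b-Au_i$.

**Lemma 2.1.** *Let $q(u)=2b^{\rm t}u-\|u\|_A^2$. Then*

$$
q(u_I)\ \ge\ \frac{\nu_1(M)}{\nu_2(M)\,\nu_2(A)}\,\|b\|^2,\qquad\forall I\ge1. \tag{2.3}
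$$

*Proof.* We claim that $r_i^{\rm t}p_i=\rho_i$. This is true for $i=0$. If it is true for $i$ and $r_i\ne0$, then $p_i\neq0$, so $\gamma_i$ is well defined. Moreover, $r_{i+1}^{\rm t}p_i=\rho_i-\gamma_i\|p_i\|_A^2=0$, so (2.2) gives the claim for $i+1$. Consequently,

$$
q(u_{i+1})-q(u_i)=2\gamma_i\,r_i^{\rm t}p_i-\gamma_i^2\|p_i\|_A^2=\gamma_i\rho_i>0 .
$$

Since $q(u_0)=0$, we get $q(u_I)\ge\gamma_0\rho_0$. Finally, $\gamma_0=\|p_0\|_M^2/\|p_0\|_A^2\ge\nu_1(M)/\nu_2(A)$ and $\rho_0\ge\|b\|^2/\nu_2(M)$. □

## 3. Global convergence.

### 3.1. General criteria.

Here $\mathcal J:\mathbb R^N\to\mathbb R$ need not have the form (1.1). Let $\mathcal L=\{x:\mathcal J(x)\le\mathcal J(x_0)\}$.

**Assumption 3.1.** *The set $\mathcal L$ is closed (as it is whenever $\mathcal J$ is continuous), and $\mathcal J$ is differentiable and bounded below on an open set $\mathcal N\supset\mathcal L$. Whenever $x_k\in\mathcal L$ and $x_k+v\in\mathcal N$,*

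$$
\mathcal J(x_k+v)\le\mathcal J(x_k)+v^{\rm t}\nabla\mathcal J(x_k)+\tfrac12\|v\|_{B_k}^2. \tag{3.1}
$$

**Assumption 3.2.** *The sequences $\mathcal A=\{A_k\}$, $\mathcal B=\{B_k\}$ and $\mathcal M=\{M_k\}$ are uniformly bounded. This means that, for each such sequence $\mathcal Q$, the eigenvalues of all its terms lie in an interval $[\nu_1(\mathcal Q),\nu_2(\mathcal Q)]\subset(0,\infty)$.*

The hypotheses of [11, Theorem 3.10] on a differentiable criterion imply these two assumptions, with $\mathcal N$ replaced by its interior. The only difference is that [11] requires (3.1) at every base point of $\mathcal N$, and not just at $x_k$.

**Theorem 3.3.** *Consider scheme (1.3) with $\theta\in(0,2)$, SPD matrices $A_k,B_k,M_k$, and arbitrary integers $I_k\ge1$. Let Assumption 3.1 hold.*

(i) *The iterates are well defined and remain in $\mathcal L$, and $\{\mathcal J(x_k)\}$ is nonincreasing.*

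(ii) *If Assumption 3.2 also holds, then for all $k$,*

$$
\mathcal J(x_k)-\mathcal J(x_{k+1})\ge\theta\Big(1-\frac\theta2\Big)\frac{\mathcal T}{\nu_2(\mathcal B)}\,\|\nabla\mathcal J(x_k)\|^2,
\qquad
\mathcal T=\frac{\nu_1(\mathcal M)\,\nu_1(\mathcal A)}{\nu_2(\mathcal M)\,\nu_2(\mathcal A)}. \tag{3.2}
$$

*Hence $\sum_k\|\nabla\mathcal J(x_k)\|^2<\infty$ and $\lim_{k\to\infty}\nabla\mathcal J(x_k)=0$.*

*Proof.* Suppose inductively that $x_k\in\mathcal L$, and put $b=-\nabla\mathcal J(x_k)$. The step is trivial if $b=0$. Otherwise $d=d_k$ is nonzero by Lemma 2.1, and we set

$$
\Delta=\frac{(b^{\rm t}d)^2}{\|d\|_{B_k}^2},\qquad
z_t=x_k+t\,\frac{b^{\rm t}d}{\|d\|_{B_k}^2}\,d\quad(0\le t\le\theta),
$$

so that $z_0=x_k$ and $z_\theta=x_{k+1}$.

(i) Whenever $z_t\in\mathcal N$, inequality (3.1) gives

$$
\mathcal J(z_t)\le\mathcal J(x_k)-t(1-t/2)\,\Delta\le\mathcal J(x_k). \tag{3.3}
$$

Thus $\{t:z_t\in\mathcal N\}=\{t:z_t\in\mathcal L\}$. This set is open and closed in $[0,\theta]$ and contains $0$, so it equals $[0,\theta]$. Hence $x_{k+1}\in\mathcal L$, and (3.3) holds at $t=\theta$.

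(ii) Assumption 3.2, inequality (1.5) and Lemma 2.1 give, in turn,

$$
\Delta\ \ge\ \frac{\nu_1(\mathcal A)}{\nu_2(\mathcal B)}\,\frac{(b^{\rm t}d)^2}{\|d\|_{A_k}^2}
\ \ge\ \frac{\nu_1(\mathcal A)}{\nu_2(\mathcal B)}\,\big(2b^{\rm t}d-\|d\|_{A_k}^2\big)
\ \ge\ \frac{\mathcal T}{\nu_2(\mathcal B)}\,\|b\|^2 .
$$

With (3.3) at $t=\theta$, this is (3.2). Summing over $k$ completes the proof, since $\mathcal J$ is bounded below on $\mathcal L$. □

The corresponding inequality in [11, (3.11)] has $\mathcal T^2$ in place of $\mathcal T$. Since $\mathcal T\le1$, inequality (3.2) implies it.

### 3.2. PLS criteria.

We now return to (1.1), and consider two choices for the stepsize matrix. The resulting majorants are the usual ones [1].

**Assumption 3.4.** *We have $\ker H\cap\ker V=\{0\}$, the function $\phi$ is $\mathcal C^1$ and coercive, and $B_k=G_w(x_k)$, where one of the following holds.*

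- (GY) *$\phi'$ is $L$-Lipschitz, and $w\equiv1/a$ with $0<a\le1/L$.*
- (GR) *$\phi$ is even, $\phi(\sqrt{\cdot})$ is concave on $[0,\infty)$, and $w(t)=\phi'(t)/t$ is positive and finite on $\mathbb R$, the value at $0$ being the limit.*

The next statement contains both [11, Theorem 3.16] and [11, Theorem 3.17].

**Theorem 3.5.** *Let $\mathcal J$ be given by (1.1), let Assumption 3.4 hold, and let $\mathcal M$ be a uniformly bounded sequence of SPD matrices. Suppose either that $A_k=B_k$, or that $\phi$ is $\mathcal C^2$ with $\phi''>0$ and $A_k=\nabla^2\mathcal J(x_k)$. Then, for $\theta\in(0,2)$ and arbitrary $I_k\ge1$, scheme (1.3) makes $\{\mathcal J(x_k)\}$ nonincreasing, and $\nabla\mathcal J(x_k)\to0$.*

*Proof.* In both cases of Assumption 3.4,

$$
\phi(s+h)\le\phi(s)+\phi'(s)h+\tfrac12w(s)h^2,\qquad\forall s,h\in\mathbb R. \tag{3.4}
$$

In the GY case, this follows by integrating the Lipschitz bound on $\phi'$. In the GR case, the concave function $\phi(\sqrt\cdot)$ has derivative $w(s)/2$ at $s^2$ (one-sided if $s=0$). Its tangent inequality reads $\phi(s+h)\le\phi(s)+\frac12w(s)\big((s+h)^2-s^2\big)$, which is (3.4) because $s\,w(s)=\phi'(s)$.

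Apply (3.4) to each term of the sum in (1.1), and expand the quadratic term exactly. This gives (3.1) with $\mathcal N=\mathbb R^N$. Moreover, $\mathcal J$ is $\mathcal C^1$ and $\mathcal J\ge\lambda C\min\phi$, so Assumption 3.1 holds.

Both $A_k$ and $B_k$ have the form (1.2) with a continuous, positive weight. They are therefore SPD by the kernel condition. Theorem 3.3(i) now gives monotonicity and $x_k\in\mathcal L$, whence

$$
\phi([Vx_k]_c)\le\mathcal J(x_0)/\lambda-(C-1)\min\phi,\qquad\forall k,c.
$$

By coercivity, all the numbers $[Vx_k]_c$ lie in one compact interval. On that interval, the weights lie between two constants $0<w_-\le w_+$. In the order of quadratic forms, $A_k$ and $B_k$ thus lie between the fixed SPD matrices $2H^{\rm t}H+\lambda w_\pm V^{\rm t}V$. Assumption 3.2 holds, and Theorem 3.3(ii) applies. □

## 4. Concluding remarks.

*Independence from conjugacy.* The value of $\beta_i$ plays no role in Lemma 2.1. Theorems 3.3 and 3.5 therefore remain true with arbitrary real $\beta_i$ in (2.2), for instance with restarts. Identity (1.4) can then fail. For $A=\mathrm{Diag}(1,2)$, $M=\mathrm{Id}$, $b=(1,1)^{\rm t}$ and $\beta_0=0$, one finds $u_2=(8/9,4/9)^{\rm t}$, so $b^{\rm t}u_2=36/27$ while $\|u_2\|_A^2=32/27$. For standard PCG, (1.4) does show that $\alpha_k=\theta$ when $A_k=B_k$ [11, Lemma 3.9], but the convergence of (1.3) does not depend on this fact.

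*The majorization hypothesis.* Requiring (3.1) only at $x_k$ matters for the GR matrix, which need not give a majorant at other base points. For example, let $N=H=V=1$, $y=0$ and $\phi(t)=\sqrt{1+t^2}$. Then $B_k<\mathcal J''(0)$ whenever $x_k\ne0$. In the GY case, Theorem 3.5 also admits the endpoint $a=1/L$, which is the value used in the experiments of [11].

*Closedness of the level set.* This condition is automatic for the differentiable criteria of [11]. It cannot be omitted if $\mathcal J$ is left arbitrary outside $\mathcal N$. Indeed, let $\mathcal J(x)=x$ on $\mathcal N=(0,\infty)$ and $\mathcal J=2$ elsewhere. With $x_0=\theta=A_0=B_0=M_0=1$, the next iterate is $x_1=0\notin\mathcal N$.
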